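# An oracle comparison proof of the Wilks phenomenon for simplified smooth backfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of the Wilks theorem of Chatla (arXiv:2209.07079) for the generalized likelihood ratio (GLR) test in additive models fitted by simplified smooth backfitting. The backfitting equations are never solved. We subtract the oracle estimators from them and apply the Cauchy–Schwarz inequality, which reduces the statistic to a quadratic form in one univariate smoother. The proof includes boundary points and also covers the loss function (LF) test. Nuisance components fitted with degree two or three need a bias condition, which the original proof also uses. We show that this condition cannot be dropped, and we make precise the sense in which the chi-squared and F approximations hold.

*Keywords:* Additive model, Generalized likelihood ratio, Loss function, Oracle estimator, Wilks phenomenon

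## 1 Introduction

Additive models describe a regression surface through univariate curves. We observe independent copies from

$$Y_i=\alpha_0+\sum_{j=1}^d m_j(X_{ij})+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the errors are independent of the covariates. The components are identifiable under the constraints $\mathbb E\,m_j(X_j)=0$. That is, centered square-integrable functions with $\sum_j g_j(X_j)=0$ almost surely must all vanish. The hypothesis of interest is $H_0:m_d=0$.

Fan, Zhang and Zhang (2001) introduced GLR tests and found that their limiting null distributions are free of nuisance parameters, a property they named the Wilks phenomenon. Fan and Jiang (2005) extended this to classical backfitting. Chatla (2022) treated the simplified smooth backfitting of Huang and Yu (2019), for both the GLR test and the LF test of Hong and Lee (2013). Mammen and Sperlich (2022) study related tests.

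Chatla's proof is the only one we know for this estimator. It separates the polynomial part of each smoother, writes the estimators in closed form, expands the matrix inverses and multiplies out the two residual matrices. It then argues that certain matrices are asymptotically idempotent and orthogonal. Entry and bias estimates for the smoothers are quoted from earlier papers.

We replace these matrix calculations by one short comparison with the oracle estimators (Lemma 3), which treats noise and bias together. It gives

$$RSS_0-RSS_1=\epsilon^T(2H_d-H_d^2)\epsilon+O_p(\kappa_n),\qquad \kappa_n=1+\sum_{j<d}nh_j^{4(p_j+1)},\tag{2}$$

where $H_j$, $h_j$ and $p_j$ are the smoother, bandwidth and polynomial degree for the $j$th covariate. The Wilks phenomenon follows from (2). All the smoother estimates we need are proved here. Beyond textbook facts, we cite only the solvability of the backfitting equations and a central limit theorem for quadratic forms.

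Several ingredients are known in other settings. Oracle comparisons are central to Mammen, Linton and Nielsen (1999) and Gregory, Mammen and Wahl (2021). Mammen and Park (2005) expand residual sums of squares for smooth backfitting. The compactness argument in Lemma 2 is classical; see Bickel et al. (1993, Appendix A.4) and Hiabu, Mammen and Meyer (2022). Lemma 4 bounds a bias by a product of two approximation errors, as Speckman (1988) does for partial linear models.

Sections 2 and 3 define the estimator and the statistics. Section 4 states the results and Section 5 concludes. Proofs and counterexamples are in the Supplementary Material.

## 2 Simplified Smooth Backfitting

### 2.1 Smoother Matrix

After rescaling, each covariate has support $[0,1]$ and the kernel $K$ vanishes outside $[-1,1]$. Consider one covariate, with bandwidth $h$ and degree $p$. Put $K_h=K(\cdot/h)/h$, $\phi(u)=(1,u,\dots,u^p)^T$ and, for $x,z\in[0,1]$,

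$$w_z(x)=\frac{K_h(x-z)}{\int_0^1K_h(x-t)\,dt},\qquad \phi_z(x)=\phi\Big(\frac{x-z}{h}\Big),\qquad \psi_z=w_z\phi_z .$$

The local polynomial fit to $v\in\mathbb R^n$ at $z$ is $\phi_z^T\beta(z)$, where

$$\beta(z)=\hat S(z)^{-1}\frac1n\sum_i\psi_z(X_i)v_i,\qquad \hat S(z)=\frac1n\sum_i\psi_z(X_i)\phi_z(X_i)^T .$$

We use the Moore–Penrose inverse if $\hat S(z)$ is singular. The smoother of Huang and Chen (2008) is the symmetric matrix $H$ with $(Hv)_i=\int_0^1\psi_z(X_i)^T\beta(z)\,dz$. Since $\int_0^1w_z(x)\,dz=1$,

$$v^THv=n\int\beta^T\hat S\beta\,dz,\qquad v^T(I-H)v=\int\min_\theta\sum_i\{v_i-\phi_z(X_i)^T\theta\}^2w_z(X_i)\,dz.\tag{3}$$

Thus $0\preceq H\preceq I$, and $H$ reproduces polynomials of degree at most $p$. A subscript $j$ refers to the $j$th covariate. We identify a function with its vector of sample values.

### 2.2 Estimation

The fit on the first $s$ covariates is $\sum_{j\le s}\hat m_j$, where

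$$\hat m_j=H_j\Big(y-\sum_{k\le s,\ k\ne j}\hat m_k\Big),\qquad j\le s.\tag{4}$$

These are the normal equations of Huang and Yu (2019) and Chatla (2022). The intercept is absorbed into the first component. Removing an additive polynomial regression before backfitting and restoring it afterwards leaves the fit unchanged, because the smoothers reproduce those polynomials.

For symmetric smoothers with spectra in $[0,1]$, (4) is solvable for every $y$ (Buja, Hastie and Tibshirani 1989, Theorem 2). The residual $r$ satisfies $r^T\hat m_j=u^T(I-H_j)H_ju\ge0$, where $u=r+\hat m_j$. Hence $\|r\|\le\|y\|$. In particular, $r$ is unique and linear in $y$.

## 3 Test Statistics

### 3.1 The Generalized Likelihood Ratio Test

Let $RSS_0$ and $RSS_1$ be the residual sums of squares for $s=d-1$ and $s=d$. Define symmetric matrices $C=(c_{il})$ and $D$ by $y^TCy=RSS_0-RSS_1$ and $y^TDy=RSS_1$. The statistics are

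$$\lambda_n=\frac n2\,\frac{RSS_0-RSS_1}{RSS_1},\qquad F_\lambda=\frac{2\lambda_n\operatorname{tr}D}{n\operatorname{tr}C}.$$

Our results also hold with $\lambda_n=\frac n2\log(RSS_0/RSS_1)$.

### 3.2 The Loss Function Test

Let $Ey$ be the full fit minus the null fit. For a loss function $\ell$, put

$$q_n=\frac{\sum_i\ell((Ey)_i)}{RSS_1/n},\qquad F_q=\frac{\|Ey\|^2\operatorname{tr}D}{RSS_1\operatorname{tr}(E^TE)}.$$

## 4 Asymptotic Results

The first five assumptions are those of Chatla (2022).

- **(A.1)** The marginal densities $f_j$ and pairwise densities $f_{jk}$ are Lipschitz on $[0,1]$ and $[0,1]^2$, and each $f_j$ has a positive lower bound.
- **(A.2)** $K$ is a symmetric Lipschitz density with compact support. For each $j$, $h_j\to0$ and $nh_j^2/(\log n)^2\to\infty$.
- **(A.3)** Each $m_j$ has $2p_j+2$ derivatives on $[0,1]$.
- **(A.4)** $\mathbb E\epsilon_i=0$, $\mathbb E\epsilon_i^2=\sigma^2>0$ and $\mathbb E\epsilon_i^4<\infty$.
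- **(A.5)** $\ell(0)=\ell'(0)=0$, $M=\ell''(0)/2>0$, and $\ell''(z)-\ell''(0)=O(|z|)$ near zero.

Chatla also treats all observations as interior and uses the entrywise expansion $H_jm_j=m_j+O_p(h_j^{2(p_j+1)})$, quoted from Huang and Chan (2014). That expansion implies alternative (a) of our last assumption, so we assume nothing beyond what the original proof uses.

- **(A.6)** For each $j<d$ with $p_j\ge2$, one of the following holds:
  - (a) $\|(I-H_j)m_j\|^2=O_p(\kappa_n)$.
  - (b) For every $k\ne j$, the map $x\mapsto f_{jk}(x,t)/f_j(x)$ has a Lipschitz $p_j$th derivative, uniformly in $t$.

For local constant and local linear fits, (A.6) is vacuous. For higher degrees the theorem is false without it (Example 2).

### 4.1 Asymptotic Null Distributions of GLR and LF Tests

As in Chatla (2022), set

$$\mu_n=\tfrac12\mathbb E\operatorname{tr}C,\qquad\sigma_n^2=\sum_{i<l}c_{il}^2,\qquad r_K=2\mu_n/\sigma_n^2 .$$

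With $p=p_d$ and $S=\int K\phi\phi^T$, define the even function

$$\mathcal K(u)=\int K(t)K(t-u)\,\phi(t)^TS^{-1}\phi(t-u)\,dt .$$

Let $\mathcal X$ denote the design. The reference laws below change with $n$, so we distinguish two kinds of approximation.

- $T_n\simeq\mathcal L_n$ means that each quantile of $T_n$ given $\mathcal X$, divided by the same quantile of $\mathcal L_n$, tends to one in probability.
- $T_n\approx\mathcal L_n$ means that the Kolmogorov distance between the two laws tends to zero in probability.

**Theorem 1 (GLR test).** *Assume (A.1)–(A.4), (A.6) and $H_0$, with $0\le p_j\le3$. Then*

$$\mu_n=\frac{\mathcal K(0)-\frac12\int\mathcal K^2}{h_d}+o(h_d^{-1/2}),\qquad \sigma_n^2=\frac2{h_d}\int\big(\mathcal K-\tfrac12\mathcal K*\mathcal K\big)^2+o_p(h_d^{-1}).\tag{5}$$

*(i) There is $d_{1n}=O_p(\kappa_n)$ such that, for every $t$,*

$$\mathbb P\Big\{\sigma_n^{-1}\Big(\lambda_n-\mu_n-\frac{d_{1n}}{2\sigma^2}\Big)<t\ \Big|\ \mathcal X\Big\}\xrightarrow{p}\Phi(t).$$

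*Equivalently, $r_K\{\lambda_n-d_{1n}/(2\sigma^2)\}\approx\chi^2_{r_K\mu_n}$.*

*(ii) If $nh_j^{4(p_j+1)}h_d\to0$ for all $j<d$, then $d_{1n}=o_p(\mu_n)$, $r_K\lambda_n\simeq\chi^2_{r_K\mu_n}$ and $F_\lambda\simeq F_{\operatorname{tr}C,\operatorname{tr}D}$.*

*(iii) If $nh_j^{4(p_j+1)}h_d^{1/2}\to0$ for all $j<d$, then $r_K\lambda_n\approx\chi^2_{r_K\mu_n}$ and $F_\lambda\approx F_{r_K\mu_n,\operatorname{tr}D}$.*

**Remark 1.** Parts (i) and (ii) are Chatla's Theorem 1. Our bound on $d_{1n}$ implies the one stated there. The remainder for $\mu_n$ is improved from $o(h_d^{-1})$ to $o(h_d^{-1/2})$, so the explicit term in (5) can serve as the centering. For a support of length $|\Omega_d|$, replace $1/h_d$ by $|\Omega_d|/h_d$. The factor 2 in (5) is missing from the original evaluation of $\sigma_n^2$.

**Remark 2.** The original theorem does not define convergence to a law that varies with $n$. Its chi-squared claim is deduced from $d_{1n}=o_p(\mu_n)$, which gives the first-order statement (ii). Neither $\simeq$ in (ii) can be replaced by $\approx$ (Examples 1 and 3). Part (iii) is what justifies critical values. It covers the estimation bandwidths $h_j\asymp n^{-1/(2p_j+3)}$, for which $\kappa_n=O(1)$.

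For the LF test, set

$$\nu_n=\mathbb E\operatorname{tr}(E^TE),\qquad\delta_n^2=2\sum_{i\ne l}(E^TE)_{il}^2,\qquad s_K=2\nu_n/\delta_n^2.$$

Here too we have restored a factor 2 in the variance.

**Theorem 2 (LF test).** *Add (A.5) to the assumptions of Theorem 1. Then (i)–(iii) hold with $(\lambda_n,\mu_n,\sigma_n,r_K,F_\lambda,C)$ replaced by $(q_n/M,\nu_n,\delta_n,s_K,F_q,E^TE)$, with a shift that is again $O_p(\kappa_n)$. Moreover,*

$$\nu_n=h_d^{-1}\int\mathcal K^2+o(h_d^{-1/2}),\qquad\delta_n^2=2h_d^{-1}\int(\mathcal K*\mathcal K)^2+o_p(h_d^{-1}).$$

## 5 Summary and Conclusions

Under the null hypothesis, both tests behave as if the nuisance components were known, up to a shift of order $\kappa_n$. The reason is that the oracle error for one component becomes small when it is smoothed along another covariate. Identifiability ensures that backfitting does not amplify what remains.

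## References

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *Ann. Statist.* 17, 453–510.

Chatla, S. B. (2022). Nonparametric inference for additive models estimated via simplified smooth backfitting. arXiv:2209.07079.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75, 261–277.

Fan, J. and Jiang, J. (2005). Nonparametric inferences for additive models. *J. Amer. Statist. Assoc.* 100, 890–907.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.* 29, 153–193.

Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* 49, 1514–1536.

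Hiabu, M., Mammen, E. and Meyer, J. T. (2022). Local linear smoothing in additive models as data projection. arXiv:2201.10930.

Hong, Y. and Lee, Y.-J. (2013). A loss function approach to model specification testing and its relative efficiency. *Ann. Statist.* 41, 1166–1203.

Huang, L.-S. and Chan, K.-S. (2014). Local polynomial and penalized trigonometric series regression. *Statist. Sinica* 24, 1215–1238.

Huang, L.-S. and Chen, J. (2008). Analysis of variance, coefficient of determination and F-test for local polynomial regression. *Ann. Statist.* 36, 2085–2109.

Huang, L.-S. and Yu, C.-H. (2019). Classical backfitting for smooth-backfitting additive models. *J. Comput. Graph. Statist.* 28, 386–400.

Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* 27, 1443–1490.

Mammen, E. and Park, B. U. (2005). Bandwidth selection for smooth backfitting in additive models. *Ann. Statist.* 33, 1260–1294.

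Mammen, E. and Sperlich, S. (2022). Backfitting tests in generalized structured models. *Biometrika* 109, 137–152.

Speckman, P. (1988). Kernel smoothing in partial linear models. *J. Roy. Statist. Soc. B* 50, 413–436.

---

# Supplementary Material

## S1 Required Lemmas and Proofs

Let $P$ be the law of the covariates and $P_n$ their empirical law. Put $\eta_j=h_j+\{\log n/(nh_j)\}^{1/2}$. By (A.2),

$$\eta_j=o(h_j^{1/2}),\qquad h_j^{-1}=o(\sqrt n),\qquad\kappa_n=o(n).$$

For a large constant $c_1$, let $\mathcal G_n$ be the event that

$$|(P_n-P)(X_j\in J)|\le c_1\sqrt{\frac{h_j\log n}{n}},\qquad|(P_n-P)(X_j\in J,X_k\in J')|\le c_1\sqrt{\frac{h_jh_k\log n}{n}}$$

for all $j\ne k$ and all intervals $J,J'$ of lengths at most $12h_j,12h_k$. Then $\mathbb P(\mathcal G_n^c)=O(1/n)$. Indeed, Bernstein's inequality and a union bound handle endpoints in $n^{-1}\mathbb Z$, and rounding endpoints inward or outward changes $P$ by $O(1/n)$.

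Suppose $\varphi$ and $\tilde\varphi$ vanish outside $[-6,6]$ and have total variation $O(1)$. On $\mathcal G_n$, integration by parts gives, uniformly in these functions and in $z,z'$,

$$(P_n-P)\frac1{h_j}\varphi\Big(\frac{X_j-z}{h_j}\Big)=O(\eta_j),\qquad (P_n-P)\frac1{h_jh_k}\varphi\Big(\frac{X_j-z}{h_j}\Big)\tilde\varphi\Big(\frac{X_k-z'}{h_k}\Big)=o(1).\tag{6}$$

From now on we work on $\mathcal G_n$ with $n$ large. The symbols $O$ and $o$ denote nonrandom bounds.

**Lemma 1.**

*(a) $\hat S_j(z)^{-1}$ is uniformly bounded. Each fixed positive power of $H_j$ has entries $O(1/(nh_j))$ and bounded absolute row sums.*

*(b) Any fixed product of smoothers involving two different covariates has entries $O(1/n)$.*

*(c) For $1\le a\le4$, $\operatorname{tr}H_d^a=h_d^{-1}\mathcal K^{*a}(0)+o(h_d^{-1/2})$, where $\mathcal K^{*a}$ is the $a$-fold convolution.*

*Proof.* (a) Drop the index $j$. The matrix $\mathbb E\hat S(z)$ dominates $\min f$ times one of $\int_0^1K\phi\phi^T$ and $\int_{-1}^0K\phi\phi^T$, and both are positive definite. By (6), $\hat S(z)^{-1}$ is bounded. Hence

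$$H_{il}=n^{-1}\int\psi_z(X_i)^T\hat S(z)^{-1}\psi_z(X_l)\,dz=O(1/(nh)).$$

This entry vanishes unless $|X_i-X_l|\le2h$, which holds for $O(nh)$ indices $l$. The claims for powers follow.

(b) Each entry of $H_jH_k$ is a sum of $O(nh_jh_k)$ terms of size $O(1/(n^2h_jh_k))$. Further factors preserve the bound by (a).

(c) Drop the index $d$. By (6), $\hat S(z)=f(z)S+O(\eta)$ on $[2h,1-2h]$. This gives the case $a=1$ of

$$(H^a)_{il}=\frac{\mathcal K^{*a}((X_i-X_l)/h)+O(\eta)}{nhf(X_i)}$$

for $X_i\in[3h,1-3h]$. Applying (6) to $\sum_t(H^a)_{it}H_{tl}$ gives the cases $a=2,3,4$ in turn, for $X_i\in[9h,1-9h]$. The remaining diagonal entries contribute $O(1)$ to the trace. Finally, $P_n(1/f)=1+O(\eta)$, by (6) on intervals of length $h$. The total error is $O(\eta/h)=o(h^{-1/2})$. ∎

Define the seminorms $[v]_j=(v^TH_jv)^{1/2}$. They satisfy $\|H_jv\|\le[v]_j\le\|v\|$.

**Lemma 2.** *There is $c>0$ such that, whenever $v_2,\dots,v_d$ have mean zero,*

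$$\sum_j[v_j]_j^2+\sum_{j\ne k}v_j^TH_jH_kv_k\ \ge\ c\sum_j[v_j]_j^2 .$$

*Proof.* Consider tuples $g=(g_j)$, with $g_j\in L^2(f_j)$ and $Pg_j=0$ for $j\ge2$. On this Hilbert space, $P(\sum g_j)^2=\langle g,(I+T)g\rangle$. The operator $T$ is compact, because the kernels $f_{jk}/(f_jf_k)$ are bounded. By identifiability, the nonnegative operator $I+T$ is injective, and hence invertible. Thus $P(\sum g_j)^2\ge c_0\sum Pg_j^2$ for some $c_0\in(0,1]$.

Normalize so that $\sum[v_j]_j^2=n$. Let $\beta_j$ be the local coefficients of $v_j$. Then $H_jv_j$ is the vector of values of $g_j=\int\psi_{jz}^T\beta_j(z)\,dz$. By (3), $\int\|\beta_j\|^2=O(1)$. So (6) gives $P_n(g_jg_k)=P(g_jg_k)+o(1)$ for $j\ne k$, and $Pg_j=o(1)$ for $j\ge2$. Jensen's inequality and (6) give

$$\sum Pg_j^2\le\sum\int\beta_j^T(\mathbb E\hat S_j)\beta_j\,dz=1+o(1).$$

The left side of the lemma, divided by $n$, is therefore

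$$1+P\Big(\sum g_j\Big)^2-\sum Pg_j^2+o(1)\ \ge\ 1-(1-c_0)\sum Pg_j^2+o(1)\ \ge\ c_0+o(1).\qquad∎$$

The next lemma is the main step. Absorb $\alpha_0$ into $m_1$ and put

$$b_j=(I-H_j)m_j,\qquad\xi_j=H_j\epsilon-b_j,\qquad\zeta_j=H_j(\epsilon-\xi_j),\qquad B=\max_{j\ne k}\big([\xi_j]_k+[\zeta_j]_k\big).$$

Thus $\xi_j$ is the error of the oracle estimator $H_j(m_j+\epsilon)$. We take $d\ge2$. For $d=1$, the identity $RSS_0-RSS_1=\epsilon^T(2H_1-H_1^2)\epsilon-n\bar\epsilon^2$ gives (2) directly.

**Lemma 3.** *Under $H_0$, the fit on $s\in\{d-1,d\}$ covariates has*

$$RSS=\Big\|\epsilon-\sum_{j\le s}\xi_j\Big\|^2+2\sum_{j,k\le s,\ j\ne k}\xi_k^T\zeta_j+O(B^2).\tag{7}$$

*Proof.* Write $\hat m_j=m_j+\xi_j-\gamma_j$. Then (4) becomes

$$\gamma_j=H_jv_j,\qquad v_j=\sum_{k\ne j}(\xi_k-\gamma_k).\tag{8}$$

Moving constants between components preserves (4) and the fit. We may therefore assume that $\gamma_j$, and hence $v_j$, has mean zero for $j\ge2$.

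Multiply $v_j+\sum_{k\ne j}H_kv_k=\sum_{k\ne j}\xi_k$ by $v_j^TH_j$ and sum over $j$. Lemma 2 (with $v_d=0$ if $s<d$) and the Cauchy–Schwarz inequality give $c\sum[v_j]_j^2\le dB\sum[v_j]_j$. Hence

$$\|\gamma_j\|\le[v_j]_j=O(B),\qquad|\gamma_j^Tu|\le O(B)\,[u]_j\quad\text{for all }u.\tag{9}$$

The residual is $\epsilon-\sum\xi_j+\sum\gamma_j$. By (9), its squared norm is

$$\Big\|\epsilon-\sum\xi_j\Big\|^2+2\sum_j\gamma_j^T(\epsilon-\xi_j)+O(B^2).$$

By (8) and (9), $\gamma_j^T(\epsilon-\xi_j)=v_j^T\zeta_j=\sum_{k\ne j}\xi_k^T\zeta_j+O(B^2)$. ∎

**Lemma 4.** *For $j<d$ and $k\ne j$, we have $\|b_j\|^2=O(\sqrt{n\kappa_n})$ and $[b_j]_k^2+[H_jb_j]_k^2=O_p(\kappa_n)$.*

*Proof.* Drop the index $j$ and put $L=I-H$. If $g^{(p)}$ is Lipschitz, inserting its Taylor polynomial in (3) gives

$$g^TLg=O(nh^{2p+2}).\tag{10}$$

Taking $g=m$ proves the first claim, since $L^2\preceq L$. Under (A.6)(a) the second claim is immediate. The rest of the proof serves only to avoid assuming that bias bound.

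Let $u=L^am$ with $a\in\{1,2\}$, and put $U(z)=\sum_iu_i\psi_{kz}(X_{ik})$. By (3) and Lemma 1(a),

$$[u]_k^2=O(n^{-1})\int\|U(z)\|^2dz .$$

Condition on the sample of the $j$th covariate. Each coordinate of $U(z)$ is a sum of independent terms, with variance $O(\|u\|^2/h_k)=O(n\sqrt{\kappa_n})$. Its mean is $g^Tu$, where $g$ is a coordinate of

$$x\mapsto\int\psi_{kz}(t)\frac{f_{jk}(x,t)}{f_j(x)}\,dt .$$

It therefore suffices to prove, uniformly in $z$ and using (6) only for the $j$th covariate, that

$$g^TL^am=O(\sqrt{n\kappa_n}).\tag{11}$$

If $p=0$, or under (A.6)(b), $g^{(p)}$ is Lipschitz uniformly in $z$. Then (11) follows from (10) and $|g^TL^am|^2\le(g^TLg)(m^TLm)$.

There remains the case $p=1$ with $g$ merely Lipschitz. Let $R_zg$ be $g$ minus its local fit at $z$, so that $(Lg)_i=\int w_z(X_i)R_zg(X_i)\,dz$. By Lemma 1(a), on the window around $z$, $|R_zg|$ is at most a constant times the error of best uniform approximation by polynomials of degree $p$. In particular, $\|Lg\|_\infty=O(h)$ and $R_zm=O(h^{p+1})$.

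Let $\tau$ be the monic polynomial of degree $p+1$ orthogonal to all lower degrees in $L^2(K)$. For any $p\ge1$, Taylor's theorem and (6) give

$$R_zm(z+ht)=h^{p+1}\Big\{\frac{m^{(p+1)}(z)}{(p+1)!}\tau(t)+O(\eta)\Big\},\qquad z\in[2h,1-2h],\ |t|\le1.\tag{12}$$

Now $\int K\tau=0$, and only $O(nh)$ observations lie within $3h$ of the boundary. Therefore

$$\|Lm\|_1=O(nh^{p+1}\eta).\tag{13}$$

For $p=1$ this gives $g^TL^2m=O(nh^3\eta)$. Local residuals are orthogonal to constants, so (12) and (6) also give

$$\begin{aligned}g^TLm&=\int\sum_iw_z(X_i)\{g(X_i)-g(z)\}R_zm(X_i)\,dz\\&=\frac{nh^2}2\int K(t)\tau(t)\{G(ht)-G(0)\}\,dt+O(nh^3\eta),\end{aligned}$$

where $G(x)=\int_{2h}^{1-2h}f(z)m''(z)g(z+x)\,dz$. Since $fm''$ and $g$ are Lipschitz, integration by parts shows that $G'$ is Lipschitz, uniformly in $h$. As $\int tK(t)\tau(t)\,dt=0$, the last integral is $O(h^2)$. Finally, $nh^3\eta=O(nh^4+\log n)$, which proves (11). ∎

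### Proof of Theorem 1

Put $A=2H_d-H_d^2$. By (A.4), any matrix $N$ determined by the design satisfies

$$\mathbb E\{(\epsilon^TN\epsilon)^2\mid\mathcal X\}=O\{(\operatorname{tr}N)^2+\|N\|_F^2\}.$$

**Step 1: the numerator.** Subtract the two cases of (7). Since $\xi_d=H_d\epsilon$,

$$y^TCy=\epsilon^TA\epsilon-2\sum_{j<d}\big(\xi_d^T\xi_j+\xi_d^T\zeta_j+\zeta_d^T\xi_j\big)+O(B^2).\tag{14}$$

The vectors $\xi_j$ and $\zeta_j$ are combinations of $H_j\epsilon$, $H_j^2\epsilon$, $b_j$ and $H_jb_j$, with $b_d=0$. So the remainder is bounded by terms of three kinds, where $j\ne k$, $a,a'\in\{1,2\}$ and $u\in\{b_j,H_jb_j\}$.

- The quadratic forms $[H_j^a\epsilon]_k^2$ and $\epsilon^TH_k^aH_j^{a'}\epsilon$ have bounded conditional second moments, by Lemma 1(b).
- The terms $[u]_k^2$ are $O_p(\kappa_n)$, by Lemma 4.
- The terms $\epsilon^TH_d^au$ have conditional mean zero and variance at most $\sigma^2[u]_d^2$.

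This proves (2).

**Step 2: the denominator.** Each of $\epsilon^T\xi_j$, $\|\xi_j\|^2$ and $\|\zeta_j\|^2$ is $O_p(h_j^{-1}+\|b_j\|^2)=O_p(\sqrt{n\kappa_n})$. Hence (7) gives $RSS_1/n=\sigma^2+O_p(\sqrt{\kappa_n/n})$. Since $\epsilon^TA\epsilon=O_p(h_d^{-1})=o_p(\sqrt n)$,

$$d_{1n}:=2\sigma^2\lambda_n-\epsilon^TA\epsilon=O_p(\kappa_n).\tag{15}$$

Passing to the logarithmic statistic changes $\lambda_n$ by $O_p(\lambda_n^2/n)=o_p(\kappa_n)$, so (15) holds for it too.

**Step 3: the constants.** The matrices $C$ and $D$ depend only on the design. To evaluate them, apply (14) to $y=\epsilon\sim N(0,I)$. Only terms of the first kind remain, so

$$\{\operatorname{tr}(C-A)\}^2+2\|C-A\|_F^2=\mathbb E\big[\{\epsilon^T(C-A)\epsilon\}^2\mid\mathcal X\big]=O(1).$$

Taking conditional expectations in (7) likewise gives $\operatorname{tr}D=n+O(\sum h_j^{-1})=n+o(\sqrt n)$.

By Lemma 1(a), $\sum_iA_{ii}^2=O(1/(nh_d^2))\to0$. Therefore

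$$\operatorname{tr}C=\operatorname{tr}A+O(1),\qquad\sqrt2\,\sigma_n=\|A\|_F+O(1).$$

By Section 2.2, $|\operatorname{tr}C|\le n$ for every design, so $\mathcal G_n^c$ contributes $O(1)$ to $\mu_n$. Lemma 1(c) now gives (5) and $\operatorname{tr}A=2\mu_n+o(h_d^{-1/2})$. Both constants in (5) are positive, because $\operatorname{tr}A\ge\operatorname{tr}A^2\ge\operatorname{tr}H_d^2$ and $\int\mathcal K^2>0$.

**Step 4: conclusion.** We use the i.i.d. case of de Jong (1987, Theorem 5.2): if $N_n$ is symmetric with zero diagonal and $\|N_n\|_{\rm op}/\|N_n\|_F\to0$, then

$$\epsilon^TN_n\epsilon\big/\big(\sqrt2\,\sigma^2\|N_n\|_F\big)\xrightarrow{d}N(0,1).$$

The off-diagonal part of $A$ has bounded operator norm and Frobenius norm $\sqrt2\sigma_n+O(1)\to\infty$. The diagonal part of $\epsilon^TA\epsilon$ has mean $\sigma^2\operatorname{tr}A$ and variance $o(1)$. So, along every sequence of designs in $\mathcal G_n$,

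$$\sigma_n^{-1}\big\{\epsilon^TA\epsilon/(2\sigma^2)-\mu_n\big\}\xrightarrow{d}N(0,1).$$

With (15), this is (i). Its chi-squared form follows because $\chi^2_{r_K\mu_n}$ is asymptotically normal with mean $r_K\mu_n$ and variance $2r_K\mu_n=r_K^2\sigma_n^2$.

Step 3 gives $F_\lambda=(\lambda_n/\mu_n)\{1+o(h_d^{1/2})\}$. Also, if $a\to\infty$ and $a/b\to0$, then $F_{a,b}$ is asymptotically normal with mean 1 and variance $2/a$.

In (ii), $\kappa_n=o(\mu_n)$. Hence $\lambda_n/\mu_n$ and $F_\lambda$ tend to one in probability, as do $\chi^2_{r_K\mu_n}/(r_K\mu_n)$ and $F_{\operatorname{tr}C,\operatorname{tr}D}$.

In (iii), $\kappa_n=o(\sigma_n)$, so $d_{1n}$ can be dropped from (i). The claim for $F_\lambda$ follows from $\sigma_n^2/\mu_n^2=2/(r_K\mu_n)$. ∎

### Proof of Theorem 2

We have $Ey=\xi_d+\Gamma$, where $\Gamma$ is a signed sum of the vectors $\gamma_j$ from the two fits. By (9), $\|\Gamma\|=O(B)$, and $\gamma_j^T\xi_d=O(B^2)$ for $j<d$. Since $H_d\xi_d=\xi_d-\zeta_d$, (8) and (9) give

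$$\gamma_d^T\xi_d=\sum_{k<d}\xi_k^T(\xi_d-\zeta_d)+O(B^2).$$

Thus $\|Ey\|^2$ equals $\epsilon^TH_d^2\epsilon$ plus a remainder of the same three kinds as in Step 1. Steps 2–4 apply with $H_d^2$ in place of $A$ and without the factor $\frac12$. This proves the claims for $F_q$ and for quadratic loss.

For a general loss, (8) gives $\gamma_j=\sum_{k\ne j}\{H_jH_k(\epsilon-v_k)-H_jb_k\}$. By Lemma 1(b),

$$|(H_jH_kv)_i|\le(H_jH_kH_j)_{ii}^{1/2}[v]_k=O(n^{-1/2})[v]_k .$$

Moreover $[\epsilon-v_k]_k=o_p(\sqrt n)$, and $\|H_jb_k\|_\infty=O(h_k)$ by Lemma 1(a) and the Lipschitz continuity of $m_k$. Hence $\|\Gamma\|_\infty=o_p(1)$ and $\sum|\Gamma_i|^3=o_p(\kappa_n)$.

Next, $\mathbb E\{\sum_i(H_d\epsilon)_i^4\mid\mathcal X\}=O(\sum_i(H_d^2)_{ii}^2)=o(1)$. So $\|H_d\epsilon\|_\infty=o_p(1)$, and the Cauchy–Schwarz inequality gives $\sum|(H_d\epsilon)_i|^3=o_p(h_d^{-1/2})$.

By (A.5), $\ell(z)=Mz^2+O(|z|^3)$ near zero. Therefore

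$$\sum_i\ell((Ey)_i)=M\|Ey\|^2+o_p(h_d^{-1/2})+o_p(\kappa_n).$$

The first error is negligible relative to $\delta_n$, and the second is absorbed into the shift. ∎

## S2 Counterexamples

This section is not used in the proofs. It shows that the qualifications in Theorem 1 are needed.

Take $d=2$, $p_1=p\ge1$, $p_2=1$ and the regression function $m(x_1)=x_1^{p+1}$. Let $h_1=n^{-1/(5p+5)}$ and $h_2=n^{-1/4}$. Then $\kappa_n\sim n^{1/5}$, $\sigma_n\asymp n^{1/8}$, and $nh_j^{4(p_j+1)}h_2\to0$ for $j=1,2$. Let the design density be

$$f(x)\{1+\rho(x)(2t-1)\},\qquad\textstyle\int f=1,\quad f\ge\frac12,\quad|\rho|\le\frac12 .$$

It is bounded below, so the model is identifiable. Write $\mu_n^*$ for the explicit term in (5). We claim that, for smooth $f$ and $\rho$,

$$\lambda_n-\mu_n^*\le-n^{1/5}\{c_*\Theta^2+o_p(1)\},\qquad\Theta=\int f\rho^{(p+1)},\tag{16}$$

where $c_*>0$ depends only on $K$, $p$ and $\sigma$.

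*Proof of (16).* Put $L=I-H_1$, and first fit the noiseless response $y=m$. The two residuals are $Lm$ and $L(m-\hat m_2)$, so

$$m^TCm=2\hat m_2^TL^2m-\|L\hat m_2\|^2 .$$

The functions $g$ in Lemma 4 are now smooth. Thus (13) gives $|g^TL^2m|\le\|Lg\|_\infty\|Lm\|_1=o(nh_1^{2p+2})$, and the argument of that lemma gives $[L^2m]_2^2=o_p(\kappa_n)$. Since $\hat m_2=-\gamma_2$, (9) yields $\hat m_2^TL^2m=o_p(\kappa_n)$.

Let $e_i=3(2X_{i2}-1)$. Then $H_2e=e$, $\|e\|^2\le9n$ and $\mathbb E(e_i\mid X_{i1})=\rho(X_{i1})$. The full residual equals $(I-H_2)(m-\hat m_1)$, so it is orthogonal to $e$. Hence

$$e^TL\hat m_2=e^TLm=\rho^TLm+O_p(\|Lm\|)=nh_1^{2p+2}\Big\{\frac{\Theta\int K\tau^2}{(p+1)!}+o_p(1)\Big\}.$$

The last step applies (12) to both residuals in $\rho^TLm=\int\sum_i(w_z\,R_z\rho\,R_zm)(X_{i1})\,dz$. Now $\|L\hat m_2\|^2\ge(e^TL\hat m_2)^2/(9n)$ gives $m^TCm\le-\kappa_n\{2\sigma^2c_*\Theta^2+o_p(1)\}$.

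To restore the noise, apply Step 1 to the responses $\epsilon+m/\sqrt{\kappa_n}$, $\epsilon$ and $m/\sqrt{\kappa_n}$. Each remainder is $O_p(1)$, so subtraction gives $\epsilon^TCm=O_p(\sqrt{\kappa_n})$. Steps 2–4 then give (16). ∎

**Example 1 (the bandwidth condition).** Take $f=1$ and $\rho(x)=x^{p+1}/2$. All assumptions of Theorem 1(ii) hold. By (16), however, $(\lambda_n-\mu_n)/\sigma_n\to-\infty$ in probability. So $r_K\lambda_n\approx\chi^2_{r_K\mu_n}$ fails.

**Example 2 (assumption (A.6)).** Let $p\ge2$. For increasing frequencies $\omega_l\in2\pi\mathbb N$, put

$$\rho(x)=\sum_{l\ge1}\frac{\cos(\omega_lx)}{2^l\omega_l},\qquad f(x)=1+\sum_{l\ge1}\frac{\cos^{(p+1)}(\omega_lx)}{2^l\omega_l}.$$

Both functions are Lipschitz, so (A.1) holds. Truncating both series after $l$ terms gives a smooth design with $\Theta_l=\frac12\sum_{i\le l}4^{-i}\omega_i^{p-1}$.

Choose the frequencies recursively. First take $\omega_l$ so large that $c_*\Theta_l^2\ge2l$. By (16), there is $n_l\ge l$ such that $\mathbb P(\lambda_n-\mu_n^*\le-ln^{1/5})\ge3/4$ at $n=n_l$ under the truncated design. Then require $\omega_{l+1}\ge n_l^2$.

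Samples of size $n_l$ from the truncated and full designs differ by $O(1/n_l)$ in total variation. Hence, under the full design, $\lambda_n-\mu_n^*$ is not $O_p(n^{1/5})$. Formula (5) still holds, since Step 3 does not use (A.6). So conclusion (i) fails, whether $d_{1n}$ has our bound or the original one.

**Example 3 (the F degrees of freedom).** The Fourier transform $\hat{\mathcal K}(\omega)$ is the squared norm of the projection of $e^{i\omega u}$ onto polynomials of degree at most $p_d$ in $L^2(K)$. It is continuous, lies in $[0,1]$, equals one at zero and vanishes at infinity. The function $\alpha=2\hat{\mathcal K}-\hat{\mathcal K}^2$ has the same properties. By (5), Fourier inversion and Plancherel's identity,

$$\frac{r_K\mu_n}{\operatorname{tr}C}\xrightarrow{p}\frac{\int\alpha}{\int\alpha^2}>1 .$$

Thus $F_{\operatorname{tr}C,\operatorname{tr}D}$ has a strictly larger asymptotic variance than $F_\lambda$, and $F_\lambda\approx F_{\operatorname{tr}C,\operatorname{tr}D}$ fails whenever Theorem 1(iii) applies.
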